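# The parallel property, rigid polytopes, and continuous-time fictitious play

Claude

*Autonomous unpublished manuscript*

**Abstract** Berger (2012) showed that cyclic paths of continuous-time fictitious play converge in games with the *parallel property* whose completely mixed equilibria have codimension 2. We ask what this property means in higher codimension. We consider symmetric games which have a completely mixed equilibrium and in which no row of the payoff matrix is a convex combination of the others. Such a game has the parallel property exactly when its columns define an infinitesimal flex of the polytope spanned by its rows. In codimension at least 3 this leads to a dichotomy. If the edge framework of the polytope is infinitesimally rigid, the parallel property forces the game to be strategically zero-sum. Otherwise the polytope belongs to some game with the parallel property and an asymptotically stable Shapley polygon.

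*Journal of Economic Literature* classification numbers: C72, C73.

**Key words** Continuous-Time Fictitious Play, Parallel Property, Shapley Polygon, Infinitesimal Rigidity.

## 1 Introduction

Under fictitious play, proposed by Brown (1951), each player keeps choosing a best response to the average of the opponent's past actions. Robinson (1951) showed that in zero-sum games these averages approach the equilibrium set. The same is true of continuous-time fictitious play, or CFP (Hofbauer, 1995, Harris, 1998). Other games can have attracting cycles, as Shapley (1964) discovered. Gaunersdorfer and Hofbauer (1995) named them Shapley polygons.

Berger (2012) isolated a geometric feature of symmetric zero-sum games: the hyperplane on which play switches from $i$ to $j$ is parallel to the line through $i$ and $j$. He called this the *parallel property*. He proved that it makes all cyclic CFP paths converge to one equilibrium, provided the completely mixed equilibria have codimension 2. He also noted that some role games have the property without being zero-sum. This leaves a natural question. How far is the parallel property from the zero-sum property, and when does it guarantee convergence in higher codimension?

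We answer this question for symmetric games with a completely mixed equilibrium in which no row of the payoff matrix is a convex combination of the others. The rows are then the vertices of a polytope $P$, whose dimension is the codimension $d$ of the completely mixed equilibria. The columns assign a velocity to each vertex. The parallel property says that these velocities preserve the edge lengths of $P$ to first order. The zero-sum property says that they move $P$ as a rigid body.

For $d\ge3$ we show that the parallel property guarantees convergence of CFP on a given polytope *if and only if* the edge framework of that polytope is infinitesimally rigid. One direction follows from the translation just described, and classical rigidity theorems make it apply whenever the rows are in general position. The converse takes most of the work. We prove that for $d\ge3$ *every* game in our class which has the parallel property, but is not strategically zero-sum, acquires a stable Shapley polygon when a suitable zero-sum game is added, without any change of the polytope. Codimension 2 is therefore exceptional: all polygons but triangles are flexible, and yet there the parallel property excludes Shapley polygons.

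Apart from Berger's theorem, the closest result we know is due to Boone and Piliouras (2019). They show that the replicator dynamics of a symmetric game preserves volume in cumulative payoff space only if the game is equivalent to a zero-sum game. The parallel property is the corresponding condition for CFP, since it says that the cumulative velocity field is divergence-free. Our translation identifies the polytopes on which their conclusion carries over. Linear return maps for CFP are used by Krishna and Sjöström (1998) to study generic bimatrix games, and by Biggar and Papadimitriou (2026) to test a given cycle in a given game. Here both the game and the cycle have to be constructed.

Section 2 fixes the dynamics, and Section 3 develops the geometry. Section 4 contains the main result and three examples. Section 5 states the resulting classification of polytopes, and Section 6 summarizes. The longer proofs are in the appendix.

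## 2 Fictitious Play

### 2.1 Notation

A symmetric two-person game is an $n\times n$ matrix $A=(a_{ij})$. Its mixed strategies form the simplex $S_n$ with vertices $e_1,\dots,e_n$. We write $BR(x)$ for the set of mixed best responses to $x$, and call $x$ an *equilibrium* if $x\in BR(x)$. A prime denotes transposition.

Best responses are unaffected by adding constants to columns and by multiplying $A$ by a positive number. The game is *strategically zero-sum* if these operations can make it skew-symmetric. This holds if and only if all the numbers

$$s_{ij}=a_{ii}+a_{jj}-a_{ij}-a_{ji}$$

vanish.

**Definition 1** *The class $\mathcal G_d$ consists of the symmetric games in which no row is a convex combination of the other rows, and whose set of completely mixed equilibria is nonempty and has codimension $d$ in $S_n$.*

### 2.2 Continuous Fictitious Play

We assume that both players make the same moves, or equivalently that there is a single population. A *CFP path* is an absolutely continuous curve $x(t)\in S_n$, $t\ge1$, with

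$$\dot x\in\frac{BR(x)-x}{t}$$

almost everywhere. In the time variable $\log t$ this is the best response dynamics. It is convenient to use the cumulative play $X(t)=tx(t)$. Extending $BR$ so that it is constant along rays, we have $\dot X\in BR(X)$.

If $A$ is strategically zero-sum, every CFP path converges to the equilibrium set (Hofbauer, 1995, Harris, 1998).

### 2.3 Shapley Polygons

Suppose that a CFP path uses the pure strategies $i_1,\dots,i_k$ on consecutive time intervals and returns to its starting point at a time $\Lambda>1$, so that $X(\Lambda)=\Lambda X(1)$. Suppose also that the best response is unique inside each interval, and that at each switch, including the one from $i_k$ to $i_1$, only the two strategies concerned are best responses. We call the closed orbit a *Shapley polygon*. It is *stable* if it is asymptotically stable under the best response dynamics.

At each switch, both velocities cross the hyperplane of indifference in the same direction. Hence nearby paths are unique. The map from one switching point to the next is a linear projection along some $e_i$. Composing these projections gives a *linear return map* on a hyperplane of $\mathbb R^n$, with eigenvector $X(1)$ and eigenvalue $\Lambda$. The following criterion is standard, compare Biggar and Papadimitriou (2026).

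**Lemma 1** *If $\Lambda$ is a simple eigenvalue of the linear return map and all other eigenvalues have smaller modulus, then the Shapley polygon is stable.*

*Proof* The Poincaré map in $S_n$ is the projective map induced by the linear return map. The eigenvalues of its derivative at the fixed point are the other eigenvalues divided by $\Lambda$. □

## 3 Rigidity of Polytopes

### 3.1 Flexes

Let $P\subset\mathbb R^d$ be a $d$-dimensional convex polytope with vertices $u_1,\dots,u_n$. Assign a velocity $w_j\in\mathbb R^d$ to each vertex. The *strain* of the pair $i,j$ is

$$s_{ij}=\langle u_i-u_j,\;w_i-w_j\rangle. \tag{1}$$

It is half the rate of change of the squared distance between $u_i$ and $u_j$. Lemma 3 will justify using the symbol $s_{ij}$ twice.

We call $w$ a *flex* if $s_{ij}=0$ for all edges of $P$. Faces are not required to stay planar. A flex is *trivial* if all strains vanish, or equivalently if $w_j=\Omega u_j+c$ for a skew-symmetric matrix $\Omega$ and a vector $c$. We call $P$ *rigid* if all its flexes are trivial, and *flexible* otherwise. These terms always refer to infinitesimal motions.

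The substitution $u_j\mapsto Lu_j+b$, $w_j\mapsto (L')^{-1}w_j$ preserves all strains. Thus rigidity is an affine invariant.

The next theorem goes back to Dehn (1916) and Alexandrov (2005) for $d=3$. The general case is due to Whiteley (1984), see also Kalai (1987).

**Theorem 1 (Dehn, Alexandrov, Whiteley)** *Let $d\ge3$, and triangulate every 2-face of $P$ by diagonals. If the strain vanishes on all edges and on all these diagonals, then $w$ is trivial.*

### 3.2 Shadows

Let $\phi:\mathbb R^d\to\mathbb R^2$ be an affine map with $0\in\operatorname{int}\phi(P)$, and write $v_j=\phi(u_j)$. We call $\phi$ a *generic projection* if it is injective on every 2-face of $P$. In that case each vertex or edge of the polygon $\phi(P)$ has a single vertex or edge of $P$ as its preimage. These preimages form the *shadow cycle* of $\phi$.

Put $h(y)=\max_j\langle v_j,y\rangle$. Let $C_j$ be the set of $y\in\mathbb R^2$ at which $j$ is the unique maximizer, and define

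$$\beta_j=\int_{C_j}e^{-h(y)}\,dy,\qquad T=\sum_j\beta_j .$$

The weight $\beta_j$ is positive exactly on the shadow cycle. The average strain of the cycle is measured by

$$\Theta=\sum_{i<j}\beta_i\beta_js_{ij}
=T\sum_j\beta_j\langle u_j,w_j\rangle-\Big\langle\sum_j\beta_ju_j,\sum_j\beta_jw_j\Big\rangle. \tag{2}$$

The second equality holds for arbitrary weights. The numbers $\beta_j/T$ are the Wachspress coordinates of the origin in $\phi(P)$. Up to a factor, $\Theta$ is the first variation of the *expansion* introduced by Winter (2024), with the weights taken from a shadow instead of from $P$.

Our geometric result is that every nontrivial flex expands some shadow cycle.

**Theorem 2** *Let $w$ be a nontrivial flex of a polytope of dimension $d\ge3$. Then there is a generic projection with $\Theta>0$ whose shadow cycle affinely spans $\mathbb R^d$.*

*Proof* See appendix.

### 3.3 The Polar Polygon

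Fix a generic projection and number its shadow cycle $1,\dots,k$ counterclockwise, with indices modulo $k$. Let $J$ be the counterclockwise quarter turn, and let $D_i=\det(v_i,v_{i+1})>0$. Define a symmetric $k\times k$ matrix $M$ by

$$f'Mg=\sum_{i=1}^k\beta_if_ig_i-\sum_{i=1}^k\frac{(f_{i+1}-f_i)(g_{i+1}-g_i)}{D_i}. \tag{3}$$

In particular $M\mathbf 1=\beta$. For $g\in\mathbb R^k$ near $\mathbf 1$, the set

$$K(g)=\{y\in\mathbb R^2:\langle v_i,y\rangle\le g_i\ \text{ for }i=1,\dots,k\}$$

is a $k$-gon. The following facts are classical. The matrix $M$ is the planar case of the one studied by Izmestiev (2010).

**Lemma 2** *(a) The $i$-th side of $K(g)$, oriented counterclockwise, is the vector $(Mg)_i\,Jv_i$.*

*(b) If $g_i=\langle v_i,\eta\rangle$ for some $\eta\in\mathbb R^2$, then $Mg=0$. In particular $\sum_i\beta_iv_i=0$.*

*(c) If $\beta'g=0$ and $g$ is not of the form in (b), then $g'Mg<0$.*

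*Proof* See appendix.

## 4 The Main Result

Call two pure strategies *neighbors* if their best response regions meet in a set of codimension 1 in $S_n$.

**Definition 2 (Berger, 2012)** *A symmetric game has the* parallel property *if, for any neighbors $i$ and $j$, the hyperplane of indifference between $i$ and $j$ is parallel to $e_i-e_j$. Equivalently, $s_{ij}=0$ for all neighbors.*

*Remark:* Berger speaks of hyperplanes of indifference between two pure best responses. We take these to be the hyperplanes separating best response regions, as his role game example requires. Imposing the condition on all pairs would only restate the zero-sum property.

The *polytope of a game* is the convex hull of its rows, considered up to affine isomorphism.

**Lemma 3** *The games in $\mathcal G_d$ are exactly those of the form*

$$a_{ij}=\langle u_i,w_j\rangle+\gamma_j, \tag{4}$$

*where $u_1,\dots,u_n$ are the distinct vertices of a $d$-dimensional polytope $P\subset\mathbb R^d$, and $0$ is an interior point of the convex hull of $w_1,\dots,w_n$. The polytope of this game is $P$. The game has the parallel property if and only if $w$ is a flex. It is strategically zero-sum if and only if $w$ is a trivial flex.*

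*Proof* The condition on the rows in Definition 1 says that they are the distinct vertices of their convex hull $P$. Realize $P$ in $\mathbb R^{\dim P}$. Each column defines an affine function on $P$, which gives (4). The $w_j$ span this space, because the columns separate the points of $P$. Conversely, if the $w_j$ span, the rows of (4) are the images of the $u_i$ under an injective affine map.

Let $Wx=\sum_jx_jw_j$. All pure strategies earn the same against $x$ if and only if $Wx=0$. So a completely mixed equilibrium exists if and only if $0$ is interior to the convex hull of the $w_j$. In that case these equilibria have codimension $\dim P$.

The best response region of $i$ is the preimage under $W$ of the normal cone of $P$ at $u_i$. Now $W$ maps the affine hull of $S_n$ onto $\mathbb R^d$, and sends an interior point of $S_n$ to $0$. Hence $i$ and $j$ are neighbors exactly when their normal cones share a facet, that is, when $u_iu_j$ is an edge. Finally, (4) turns $a_{ii}+a_{jj}-a_{ij}-a_{ji}$ into the strain (1). □

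In the coordinates $Y=WX$, a CFP path moves with velocity $w_i$ while it is inside the normal cone at $u_i$. We use this to construct cycles in three steps.

1. Adding a fast rotation to $w$ makes a path follow a prescribed shadow cycle.
2. Adding a translation makes the path return to its initial ray. If $\Theta>0$, it returns farther from the origin, which gives a Shapley polygon.
3. Adding a rotation in the remaining $d-2$ directions makes the polygon stable.

All three additions are trivial flexes. The last step is an instance of stabilization by rotation (Crauel et al., 2007).

**Proposition 1** *Let $w$ be a nontrivial flex of a polytope $P$ of dimension $d\ge3$. Then there is a trivial flex $w^0$ such that the game with payoffs $\langle u_i,w_j+w^0_j\rangle$ belongs to $\mathcal G_d$, has polytope $P$, and has a stable Shapley polygon.*

*Proof* See appendix.

**Theorem 3** *Let $P$ be a polytope of dimension $d\ge3$. Let $\mathcal G(P)$ be the set of games in $\mathcal G_d$ which have polytope $P$ and the parallel property.*

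*(a) If $P$ is rigid, every game in $\mathcal G(P)$ is strategically zero-sum. This applies whenever all 2-faces of $P$ are triangles.*

*(b) If $P$ is flexible, some game in $\mathcal G(P)$ has a stable Shapley polygon.*

*(c) For every $A\in\mathcal G(P)$ which is not strategically zero-sum, there is a skew-symmetric matrix $B$ such that $A+B$ belongs to $\mathcal G(P)$ and has a stable Shapley polygon.*

*Proof* Part (a) follows from Lemma 3 and Theorem 1. For (b), apply Proposition 1 to any nontrivial flex $w$. The resulting game has the parallel property, since $w+w^0$ is again a flex.

For (c), write $A$ in the form (4). Then $w$ is a nontrivial flex. Let $w_j^0=\Omega u_j+c$ be the trivial flex given by Proposition 1, and put

$$b_{ij}=\langle u_i,\Omega u_j\rangle+\langle c,u_i-u_j\rangle .$$

Then $B$ is skew-symmetric, and $A+B$ differs from the game in Proposition 1 only by column constants. □

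### 4.1 Example 1: Codimension 2

The polytope of Rock-Scissors-Paper is a triangle, which is rigid. The polytope of a role game with a base game of Matching Pennies type is a parallelogram, which can be sheared. This explains Berger's observation that such role games have the parallel property but need not be zero-sum.

Parts (b) and (c) of Theorem 3 fail for $d=2$. This follows from Berger's theorem, and can also be seen directly. While $i$ is played, the quantity $\psi=\det(Y,w_i)$ is constant. It does not jump at a switch from $i$ to $j$, because $Y$ and $w_i-w_j$ are both orthogonal to $u_i-u_j$. Going once around a Shapley polygon would therefore give $\psi=\Lambda\psi$, so $\psi=0$. But at a switch $Y$ spans the line of indifference and $w_i$ is transversal to it, so $\psi\neq0$.

### 4.2 Example 2: A Pyramid

Consider the game

$$A=\begin{bmatrix}0&-1&-3&1&2\\ 1&0&-1&3&0\\ 0&1&0&2&-1\\ -1&0&-2&0&1\\ -2&0&1&-1&0\end{bmatrix}.$$

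Rows 1 and 3 have the same sum as rows 2 and 4. The polytope is a pyramid with apex 5 over the parallelogram 1234. The only nonzero strains are $s_{13}=3$ and $s_{24}=-3$. They belong to the diagonals of the base, so $A$ has the parallel property. The completely mixed equilibria form the open segment between $\frac1{18}(2,6,3,0,7)$ and $\frac1{12}(0,4,2,1,5)$. Hence $A\in\mathcal G_3$.

The table shows successive switching points of a path, in cumulative form.

| $X$ | $AX$ | next strategy |
|---|---|---|
| $(1,2,2,0,4)$ | $(0,-1,-2,-1,0)$ | 1 |
| $(2,2,2,0,4)$ | $(0,0,-2,-2,-2)$ | 2 |
| $(2,4,2,0,4)$ | $(-2,0,0,-2,-2)$ | 3 |
| $(2,4,4,0,4)$ | $(-8,-2,0,-6,0)$ | 5 |
| $(2,4,4,0,8)$ | $(0,-2,-4,-2,0)$ | 1 |

This is a Shapley polygon with $\Lambda=2$. For a nearby path, let $\delta_2$ and $\delta_3$ be the payoff deficits of strategies 2 and 3 at the switch from 5 to 1. The four phases last $\delta_2$, $\delta_3$, $2\delta_2$ and $3\delta_2+\delta_3/2$, and the new deficits are $2\delta_2$ and $3\delta_2+\delta_3/2$. The linear return map is the identity on the subspace where both deficits vanish. Its eigenvalues are therefore $2,\frac12,1,1$, and the polygon is stable.

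### 4.3 Example 3: Two Role Games Side by Side

The matrix $B$ in Theorem 3(c) cannot be omitted. Take a role game as in Example 1 which is not strategically zero-sum. Let two copies of it be played simultaneously, with the payoffs added. The polytope is the product of two parallelograms, and the product of the two flexes is a nontrivial flex. So this game lies in $\mathcal G_4$, has the parallel property, and is not strategically zero-sum.

The two marginals of a CFP path are CFP paths of the role game. They converge to its equilibrium set by Berger (2001). Hence every CFP path of the combined game converges to the equilibrium set.

## 5 Polytopes That Guarantee Convergence

Theorem 3 characterizes rigidity in terms of learning.

**Proposition 2** *For a polytope $P$ of dimension $d\ge3$ the following are equivalent.*

*(i) $P$ is rigid.*

*(ii) Every game in $\mathcal G(P)$ is strategically zero-sum.*

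*(iii) In every game in $\mathcal G(P)$, all CFP paths converge to the equilibrium set.*

*(iv) No game in $\mathcal G(P)$ has a stable Shapley polygon.*

*If $d$ is even, $\mathcal G(P)$ is nonempty. If $d$ is odd, $\mathcal G(P)$ is nonempty if and only if $P$ is flexible.*

*Proof* Theorem 3(a) gives (i)⇒(ii), and Section 2.2 gives (ii)⇒(iii). A Shapley polygon contains points which are not equilibria, so (iii)⇒(iv). Theorem 3(b) gives (iv)⇒(i).

The vectors $\Omega u_j+c$ surround the origin for some $c$ if and only if $\Omega$ is invertible. Invertible skew-symmetric matrices exist exactly in even dimensions. The last two claims now follow from Lemma 3 and Theorem 3(b). □

Both alternatives are common. If no $d+1$ rows of a game in $\mathcal G_d$ are affinely dependent, its polytope is simplicial. For such games with $d\ge3$, the parallel property is equivalent to being strategically zero-sum, and it is impossible when $d$ is odd.

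On the other hand, a polytope with $n$ vertices and fewer than $dn-\binom{d+1}{2}$ edges is flexible, by counting linear equations. This covers all simple polytopes except simplices. By Euler's formula it also covers all 3-dimensional polytopes with a non-triangular face. Thus a 3-dimensional polytope carries a game in $\mathcal G_3$ with the parallel property exactly when it has such a face, and then it also carries one with a stable Shapley polygon. The pyramid of Example 2 is the smallest case.

## 6 Summary

For games in $\mathcal G_d$ we identified the parallel property with a flex of the polytope of rows, and the zero-sum property with a trivial flex. In codimension 2 nontrivial flexes are harmless, in the sense that they produce no Shapley polygons. In every higher codimension each nontrivial flex produces a stable one after a suitable trivial flex is added. For $d\ge3$, the parallel property therefore guarantees convergence on a polytope only when it already implies that the game is strategically zero-sum. Our results do not decide convergence for an individual game on a flexible polytope, and Examples 2 and 3 show that both outcomes occur.

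## 7 Appendix

### 7.1 Proof of Theorem 2

We construct the projection on a 2-face first, and then raise the dimension of the face one step at a time. Until the last step we integrate only over the half-plane $U=\{y\in\mathbb R^2:y_2>0\}$.

For a face $F$ and an affine map $\phi=(\phi_1,\phi_2):\mathbb R^d\to\mathbb R^2$, let $h_F(y)=\max_{u_j\in F}\langle v_j,y\rangle$. Let $\beta^F_j$ be the integral of $e^{-h_F}$ over the part of $U$ where $j$ is the unique maximizer in $F$. Call $\phi$ *good for $F$* if

1. $\phi$ is injective on the vertex set of $P$;
2. $h_F(y)>0$ for all $y\ne0$ with $y_2\ge0$;
3. the vertices with $\beta_j^F>0$ span the affine hull of $F$;
4. $\sum_{i<j}\beta_i^F\beta_j^Fs_{ij}>0$.

If condition 2 holds and $\phi$ is injective on the vertices of $F$, dominated convergence shows that the weights are continuous at $\phi$. So at such a map conditions 2–4 survive small perturbations.

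*Step 1: a good map for a 2-face.* By Theorem 1, some 2-face $G$ contains a pair with nonzero strain. Let $\omega_j$ be the component of $w_j$ parallel to $G$. Then $\omega$ is a nontrivial planar flex of the polygon $G$, with the same strains as $w$. Number the vertices of $G$ cyclically.

Under $\omega$ each edge turns with some angular velocity. The rates of change of the interior angles are the differences of consecutive angular velocities. They sum to zero, and they do not all vanish, since $\omega$ is nontrivial. So the angle at some vertex $i$ decreases, and $s_{i-1,i+1}<0$ by the law of cosines.

Choose points $Z^\pm=u_i+\lambda^\pm(u_{i\pm1}-u_i)$ with $0<\lambda^\pm<1$, such that the chord $Z^-Z^+$ is parallel to no edge of $G$. Extend $\omega$ affinely along the edges. Since edges have zero strain,

$$\langle Z^+-Z^-,\ \omega(Z^+)-\omega(Z^-)\rangle=\lambda^+\lambda^-s_{i-1,i+1}<0 .$$

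Take Cartesian coordinates in the plane of $G$, with the chord on the second axis and $Z^+$ on top. Writing $\nu$ for the second coordinate of $\omega$, we have $\nu(Z^+)<\nu(Z^-)$.

Let $l$ and $r$ be the leftmost and rightmost vertices of $G$, with first coordinates $\xi_l<0<\xi_r$. Put

$$b=\frac1{|\xi_l|}+\frac1{\xi_r},\qquad m=\frac1b\Big(\frac{\nu_l}{|\xi_l|}+\frac{\nu_r}{\xi_r}\Big).$$

At least one of the inequalities $\nu(Z^+)<m$ and $\nu(Z^-)>m$ holds. Reversing the second axis and exchanging the names $Z^\pm$ turns the second into the first, so assume $\nu(Z^+)<m$.

Place the origin on the open chord. Its position there does not affect $b$, $m$ or $\nu$. Let $\phi$ be the orthogonal projection onto the plane of $G$, in these coordinates. Condition 2 holds because the origin is interior to $G$.

Consider the vector field which equals $\omega_je^{-h_G(y)}$ on the cone where $j$ is the maximizer. On that cone its divergence is $-\langle v_j,\omega_j\rangle e^{-h_G}$. The ray between two adjacent cones is orthogonal to $v_{j+1}-v_j$, so the normal component of the field is continuous there, because $\omega$ is a flex. The divergence theorem on $U$ gives

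$$\sum_j\beta^G_j\langle v_j,\omega_j\rangle=\frac{\nu_l}{|\xi_l|}+\frac{\nu_r}{\xi_r}=bm .$$

The same calculation for constant flexes gives $\sum_j\beta_j^Gv_j=(0,b)$. Let $T_G=\sum_j\beta_j^G$ and $\bar\nu=\sum_j\beta_j^G\nu_j/T_G$. By the identity in (2),

$$\sum_{i<j}\beta_i^G\beta_j^Gs_{ij}=T_G\,b\,(m-\bar\nu).$$

Now let the origin tend to $Z^+$ along the chord. The weighted mean of the vertices is the point $(0,b/T_G)$ of $G$. It lies on the chord above the origin, so it tends to $Z^+$ as well. Since $Z^+$ has only one representation as a convex combination of vertices, the normalized weights tend to the coefficients of that representation. Hence $\bar\nu\to\nu(Z^+)<m$.

So condition 4 holds once the origin is close to $Z^+$. Both ends of the edge through $Z^+$ then have positive weight. Their strain is zero, so some third vertex has positive weight too. This gives condition 3. A small perturbation of $\phi$ gives condition 1.

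*Step 2: passing to a larger face.* Let $\phi$ be good for $F$, where $F$ is a facet of a face $E$ of $P$. Choose an affine function $\ell$ on $\mathbb R^d$ which vanishes on $F$ and is negative at the other vertices of $E$. Put

$$\phi^\kappa=(\phi_1-\mu\ell,\ \phi_2+\kappa\ell).$$

Fix $\mu$ so large that the first coordinate attains its maximum over $E$ only outside $F$. We claim that $\phi^\kappa$ is good for $E$ when $\kappa$ is large.

Vertices with equal values of $\ell$ remain separated, and the others are separated by the second coordinate for large $\kappa$. This is condition 1. Since $\phi^\kappa=\phi$ on $F$, we have $h_E\ge h_F$, which gives condition 2.

For each fixed $y\in U$, the vertices outside $F$ cease to be maximizers as $\kappa\to\infty$. By dominated convergence, $\beta^E_j\to\beta^F_j$ for the vertices of $F$, and $\beta_j^E\to0$ for the others. This gives condition 4, and positive weights stay positive. Moreover, for every $\kappa$, the maximizers at points $y$ near $(1,0)$ lie outside $F$. So a vertex outside the affine hull of $F$ has positive weight, which gives condition 3.

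*Step 3: the other half-plane.* Repeat Step 2 until $E=P$, and consider this last application. For $y_2<0$, the function $h_P(y)$ is nondecreasing in $\kappa$ and tends to infinity, locally uniformly in $y$. Near $(\pm1,0)$ we have $h_P\ge h_F>0$. Hence for large $\kappa$ the function $h_P$ is positive on the whole unit circle, so $0\in\operatorname{int}\phi^\kappa(P)$. Also, the integral of $e^{-h_P}$ over the lower half-plane tends to zero.

The weights $\beta_j$ of Section 3.2 thus satisfy $\beta_j\ge\beta_j^P$ and have the same limits as the $\beta_j^P$. For large $\kappa$ we obtain $\Theta>0$, and the vertices of positive weight affinely span $\mathbb R^d$. These properties survive small perturbations, so we may also make the projection generic. □

### 7.2 Proof of Lemma 2

Sides $i$ and $i+1$ of $K(g)$ meet at $y_i=(g_{i+1}Jv_i-g_iJv_{i+1})/D_i$. Write $y_i-y_{i-1}=\tau_iJv_i$. Taking the scalar product with $v_{i+1}$ gives

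$$\tau_i=\frac{g_{i-1}}{D_{i-1}}+\frac{g_{i+1}}{D_i}-\frac{\det(v_{i-1},v_{i+1})}{D_{i-1}D_i}\,g_i .$$

The linear map $g\mapsto\tau$ therefore has the same off-diagonal entries as $M$. For $g=\mathbf1$, both $\tau_i$ and $\beta_i$ equal twice the area of the triangle spanned by the origin and side $i$. So the row sums agree as well, proving (a).

Adding $\langle v_i,\eta\rangle$ to each $g_i$ translates the polygon. This proves (b), whose last claim follows from $\mathbf 1'M=\beta'$.

For (c), we may take $g$ small. The polygon $K(\mathbf1)$ has area $T/2$. Since $\beta'g=0$, the polygon $K(\mathbf1+g)$ has area $(T+g'Mg)/2$, and the mixed area of the two polygons is $\beta'(\mathbf 1+g)/2=T/2$. Minkowski's inequality states that the squared mixed area of two convex polygons is at least the product of their areas, with equality only if they are homothetic (Schneider, 2014, Section 7.2). Hence $g'Mg\le0$. In the case of equality the polygons are homothetic and have equal areas. They are then translates, and $g$ has the form in (b). □

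### 7.3 Proof of Proposition 1

*Step 1: coordinates.* Take the projection $\phi$ of Theorem 2 and number its shadow cycle $1,\dots,k$ as in Section 3.3. Sums over $i$ run over this cycle.

The substitution of Section 3.1 preserves trivial flexes and changes the games in question only by column constants. We may therefore assume that $u_j=(v_j,r_j)\in\mathbb R^2\times\mathbb R^{d-2}$. Let $q_j$ consist of the last $d-2$ coordinates of $w_j$. By Lemma 2(b) and a translation of the $r_j$, we may also assume $\sum_i\beta_iu_i=0$. Then (2) gives

$$\theta:=\sum_i\beta_i\langle u_i,w_i\rangle=\Theta/T>0 .$$

Let $R$ and $Q$ be the $k\times(d-2)$ matrices with rows $r_i'$ and $q_i'$. We have $\beta'R=0$. Since the cycle spans $\mathbb R^d$, no vector $Rz$ with $z\ne0$ has the form in Lemma 2(b). By Lemma 2(c), the matrix $-R'MR$ is positive definite. After a linear change of the last $d-2$ coordinates,

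$$-R'MR=I .$$

Put $N=-Q'MR$. Apply (3) to corresponding coordinates of $u$ and $w$, and sum over all $d$ coordinates. The right side is $\theta$, since $s_{i,i+1}=0$. On the left, the first two coordinates contribute nothing, by Lemma 2(b). Therefore

$$\operatorname{tr}N=-\theta .$$

*Step 2: the stabilizing rotation.* The form $z'Nz$ has mean value $-\theta/(d-2)$ on the unit sphere, so it takes this value at some unit vector. Repeating the argument on the orthogonal complement, we obtain an orthonormal basis in which all diagonal entries of $N$ equal $-\theta/(d-2)$. Let $\Sigma$ be the skew-symmetric matrix which cancels the entries below the diagonal in this basis. Then all eigenvalues of $N+\Sigma$ equal $-\theta/(d-2)$.

For $c\in\mathbb R^{d-2}$ define

$$w_j^\varepsilon=(Jv_j,0)+\varepsilon\big(w_j+(0,\Sigma r_j+c)\big),\qquad \tilde q_j=q_j+\Sigma r_j+c .$$

For $\varepsilon>0$ the difference $w^\varepsilon/\varepsilon-w$ is a trivial flex. It therefore suffices to find $\varepsilon>0$ and $c$ for which the game $\langle u_i,w_j^\varepsilon\rangle$ has the required properties.

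*Step 3: the return map.* Let $H_i=\{Y\in\mathbb R^d:\langle u_{i+1}-u_i,Y\rangle=0\}$. Starting at $Y\in H_k$, move along $w_1^\varepsilon$ to $H_1$, then along $w_2^\varepsilon$ to $H_2$, and so on back to $H_k$. For small $\varepsilon$ and bounded $c$ this is well defined, because

$$\langle u_{i+1}-u_i,w_i^\varepsilon\rangle=D_i+O(\varepsilon).$$

The signed durations $\tau_i$ of the moves, and the resulting map $\sigma:H_k\to H_k$, are linear in $Y$ and smooth in $(\varepsilon,c)$.

As coordinates on $H_k$ we use $\rho=\langle u_1,Y\rangle=\langle u_k,Y\rangle$ and the vector $z$ of the last $d-2$ entries of $Y$. The quantity $\langle u_i,Y\rangle$, with $i$ the current move, does not jump at the switches. So $\sigma$ is given by

$$\rho\mapsto\rho+\varepsilon\sum_i\tau_i\big(\langle u_i,w_i\rangle+\langle r_i,c\rangle\big),\qquad z\mapsto z+\varepsilon\sum_i\tau_i\tilde q_i . \tag{5}$$

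Let $Y^*$ be the point with $(\rho,z)=(1,0)$. For $\varepsilon=0$ and $Y$ near $Y^*$, the first two coordinates of the path run around the boundary of $K(\rho\mathbf1-Rz)$. By Lemma 2(a) and linearity,

$$\tau=\rho\beta-MRz\qquad\text{at }\varepsilon=0. \tag{6}$$

Consider the equation $\sum_i\tau_i(Y^*)\tilde q_i=0$ for $c$. At $\varepsilon=0$ it reads $Q'\beta+Tc=0$. The implicit function theorem gives a smooth solution $c(\varepsilon)$, which we use from now on. By (5) and (6),

$$\sigma Y^*=\Lambda Y^*,\qquad \Lambda=1+\varepsilon\theta+O(\varepsilon^2).$$

Thus $\sigma$ is block triangular in the coordinates $(\rho,z)$. Let $\tilde Q=Q+R\Sigma'+\mathbf 1c(0)'$, whose rows are the $\tilde q_i'$ at $\varepsilon=0$. Since $\mathbf 1'MR=\beta'R=0$,

$$-\tilde Q'MR=N+\Sigma. \tag{7}$$

The second diagonal block of $\sigma$ is therefore $I+\varepsilon(N+\Sigma)+O(\varepsilon^2)$. By Step 2, for small $\varepsilon>0$ we have $\Lambda>1$, and all other eigenvalues of $\sigma$ have modulus less than 1.

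*Step 4: the game belongs to $\mathcal G_d$.* Divide the last $d-2$ coordinates of $w_i^\varepsilon$ by $\varepsilon$. As $\varepsilon\to0$, the resulting vectors tend to $(Jv_i,\tilde q_i)$, evaluated at $c(0)$. The sum of these limits with the positive weights $\beta_i$ is zero.

The limits also span $\mathbb R^d$. Indeed, suppose that $\langle\eta,Jv_i\rangle+\langle\zeta,\tilde q_i\rangle=0$ for all $i$. Then $M\tilde Q\zeta=0$ by Lemma 2(b), so $\zeta'(N+\Sigma)=0$ by (7). As $N+\Sigma$ is invertible, $\zeta=0$, and then $\eta=0$.

Hence the origin is interior to the convex hull of the limits, and so also to that of the $w_i^\varepsilon$ for small $\varepsilon>0$. By Lemma 3, the game lies in $\mathcal G_d$ and has polytope $P$.

*Step 5: the Shapley polygon.* We first check that the broken line from $Y^*$ to $\sigma Y^*$ follows best responses. At $\varepsilon=0$ it is the boundary of $K(\mathbf1)$ in the plane $z=0$. Because $\phi$ is generic, on the closed $i$-th side all strategies other than $i-1,i,i+1$ are strictly worse than $i$. Strategy $i+1$ is strictly worse at the beginning of that side, and $i-1$ at its end. These strict inequalities, and the positivity of the $\tau_i(Y^*)$, persist for small $\varepsilon$. The ties at the switches hold by construction.

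Let $WX=\sum_jX_jw_j^\varepsilon$, and put

$$X^*=\frac1{\Lambda-1}\sum_i\tau_i(Y^*)\,e_i .$$

This vector is nonnegative, and $WX^*=(\sigma Y^*-Y^*)/(\Lambda-1)=Y^*$. The cumulative path starting at $X^*$ thus plays $1,\dots,k$ in turn and arrives at $X^*+(\Lambda-1)X^*=\Lambda X^*$. After normalization it is a Shapley polygon.

Its linear return map is $X\mapsto X+\sum_i\tau_i(WX)e_i$ on $W^{-1}(H_k)$. This map is the identity on $\ker W$ and induces $\sigma$ on the quotient. So $\Lambda>1$ is a simple eigenvalue, and all others have modulus at most 1. By Lemma 1 the polygon is stable. □
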